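# Factor Adjusted Convex Clustering with Many Factors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies clustering under a latent factor model when the law of the factors is unknown. We ask how strong the factors must be, and how many there may be, for their effect to be removed in polynomial time. The spectral method of Tang, Jana and Fan is guaranteed for boundedly many factors that are nearly perpendicular to the centroids and have three times their variance. We propose Factor Adjusted Convex Clustering (FACC), which uses their embedding as the objective of a box-constrained program. For affinely independent centroids, any fixed variance ratio above one suffices. Perpendicularity is unnecessary, the number of factors can be any $r=o(n)$, and the error exponent is sharp. At ratio one the clusters are not identifiable. For two balanced clusters and strong factors, we prove that the box constraint is worth the labels of a random half of the sample, whatever the factor scores are. Consequently, factors with i.i.d. entries can be removed whenever $r/n\to\alpha<1/2$, with the minimax exponent $(1-\alpha)\mathsf{SNR}/8$.

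## 1 Introduction

### 1.1 Overview

The largest sources of variation in a data set are often unrelated to the groups of interest. Market movements in finance and batch effects in genomics are familiar examples. Tang, Jana and Fan (2024) describe such data by a mixture model with $r$ latent factors. Their Factor Adjusted Spectral Clustering (FASC) deletes the first $r$ principal components and clusters the next ones.

Their factors are only assumed to be sub-Gaussian, so a factor may be discrete and look just like a cluster label. Their theory separates the two through three conditions: $r$ is bounded, the loadings are nearly perpendicular to the centroids, and the weakest factor has at least three times the variance of the centroids. This paper asks what the ordering of variances can achieve alone. *If we know only that the factors are stronger than the clusters, how much stronger must they be, and how many can we remove?*

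To see the difficulty, consider the noiseless toy model $x_i=y_i\mu+Bf_i$, with random signs $y_i$ and standard Gaussian factors. Label each observation by the sign of its $(r+1)$-st principal component score.

- If $r=1$ and the loading is not perpendicular to $\mu$, the score converges to a multiple of $y_i+af_i$ with $a\neq0$. A fraction $\Phi(-1/|a|)$ is mislabeled.
- If $r/n\to\alpha\in(0,1)$ and the factors are perpendicular and infinitely strong, the score is the residual of $y$ after regression on the factors. By rotation invariance its entries behave like $(1-\alpha)y_i+\sqrt{\alpha(1-\alpha)}\,N(0,1)$. A fraction $\Phi(-\sqrt{(1-\alpha)/\alpha})$ is mislabeled, which is $2.3\%$ at $\alpha=0.2$.

We remove both errors by using the fact that a label vector lies in a cube. This gives three results.

Firstly, the critical variance ratio is one. Above it, FACC attains the optimal exponent without perpendicularity, for every sub-Gaussian factor law and every $r=o(n)$. At ratio one, no method is consistent.

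Secondly, for two balanced clusters and strong factors, we determine when the cube constraint identifies the labels stably. It does so if a labeled random half of the sample would suffice to regress out the factors, and only if every larger fraction would. This holds for arbitrary deterministic factor scores.

Thirdly, for factors with i.i.d. entries this criterion gives the threshold $r=n/2$. Below it we attain the minimax exponent, which is reduced by the factor $1-r/n$.

Section 2 gives the model, Section 3 the algorithm and Section 4 the theory. Section 5 outlines the proofs, and the supplementary material completes them.

### 1.2 Related works

The exponent $\mathsf{SNR}/8$ for spherical mixtures is established in Lu and Zhou (2016) and Löffler, Zhang and Zhou (2021). Chen and Zhang (2021) and Huang and Gu (2025) treat anisotropic noise with well-conditioned covariances. For two Gaussians with an arbitrary unknown covariance, Davis, Díaz and Wang (2021) obtain the optimal rate in polynomial time from quadratically many samples, and conjecture that this is necessary. In our model their method needs $r\ll\sqrt n$, even when $d=r+1$.

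The closest work after Tang et al. is Liu, Yu, Zhao and Zhou (2026). They dispense with the ordering of variances, allow non-perpendicular loadings and cover $d\gg n$. In exchange, they fix $r$, require polynomially growing separation, and exclude discrete factors by an identification condition.

Maximizing correlation with a rough estimate over a convex set is an idea from phase retrieval (Bahmani and Romberg, 2017; Goldstein and Studer, 2018). The additivity of ranges of independent variables underlies bounded component analysis (Cruces, 2010). Our last step adapts the iterations of Ndaoud (2022) and Davis et al.

The threshold one half for recovering a sign vector by box relaxation is classical without noise and in general position (Wendel, 1962; Cover, 1965; Mangasarian and Recht, 2011). Noisy versions are known for Gaussian designs (Thrampoulidis, Xu and Hassibi, 2018), and universality theorems for regularized least squares cover certain other ensembles (Dudeja, Sen and Lu, 2024). We know of no earlier stability criterion for an arbitrary subspace. Lemma 9 is a form of the orthant counting of Lawrence (1983) and Stickney and Watson (1978). Our contribution there is to turn it into a dual certificate.

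## 2 Problem setup

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j(\cdot)$ for singular values, $A^+$ for the pseudoinverse and $\Phi$ for the standard normal distribution function. A centered vector $\xi$ is in $\mathsf{SG}(\sigma^2)$ if $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The vectors supported on $S\subset[n]$ form $\mathbb R^S$, and $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. Limits are taken as $n\to\infty$, and $o(1)$ bounds are deterministic. "With high probability" (w.h.p.) means with probability $1-O(n^{-20})$. The constants $c,C$ may change between lines.

### 2.2 Mixture model with factor structure

We observe
$$x_i=\mu_{y_i}+Bf_i+\varepsilon_i\in\mathbb R^d,\qquad i\in[n],\quad B\in\mathbb R^{d\times r}.\tag{1}$$
The matrices $X,F,E$ have rows $x_i,f_i,\varepsilon_i$. We fix $K\ge2$ and constants $c_0,C_0>0$, and put $k=K-1$.

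**Assumption 1.** The labels, factors and noise are mutually independent, and $d\le C_0n$. Moreover:

(a) the $y_i\in[K]$ are i.i.d., with $p_a=\mathbb P(y_i=a)\ge c_0$ and $\sum_ap_a\mu_a=0$;

(b) the $f_i\in\mathsf{SG}(C_0)$ are i.i.d. with covariance $I_r$;

(c) the $\varepsilon_i\in\mathsf{SG}(\sigma^2)$ are independent.

The *symmetric model* is the case $K=2$, $p_1=p_2$. There we write $\mu_{y_i}=y_i\mu$ with $y_i=\pm1$.

**Mislabeling rate.** The loss $\mathcal M(\hat y,y)$ is the fraction of wrong labels, minimized over permutations of $[K]$.

## 3 Method: Factor Adjusted Convex Clustering (FACC)

For $\emptyset\ne S\subsetneq[n]$, let $\chi_S$ be the indicator $\mathbf 1_S$, centered and scaled to unit length.

**Algorithm 1 (FACC).** *Input:* $X$, $K$ and $\lambda>0$.

1. Let $m$ be the number of singular values of $X$ above $\sqrt\lambda$, and let $\hat X$ be the rank-$m$ truncation of $X$. Let $\hat{\mathcal W}$ be spanned by the left singular vectors numbered $m-k+1,\dots,m$. Put $\hat{\mathcal V}=\mathrm{col}[\mathbf 1,\hat X]$ and $\tau=\sqrt\lambda/\sigma_m(X)$.

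2. For each $j\in[n]$ and each $w$ in a $1/n$-net of the unit sphere of $\hat{\mathcal W}$, solve
$$\max\ \langle w,s\rangle\quad\text{subject to}\quad s\in[0,1]^n,\quad \mathbf 1^{\mathsf T}s=j,\quad \mathrm{dist}(s,\hat{\mathcal V})\le\tau\sqrt n,\tag{2}$$
and record the set $\{i:s_i>1/2\}$.

3. Each list of $k$ recorded sets defines a partition: an index joins the first set containing it, or class $K$ if there is none. Call the partition *admissible* if every class $S$ is nonempty and satisfies $\mathrm{dist}(\chi_S,\hat{\mathcal W})^2\le1/2$. Let $\hat y$ be an admissible partition minimizing $\max_S\mathrm{dist}(\chi_S,\hat{\mathcal V})$.

4. Let $\hat Y$ be the membership matrix of $\hat y$, and set
$$\hat\Gamma=\hat Y^{\mathsf T}(I-J)(\hat X\hat X^{\mathsf T})^+(I-J)\hat Y,\qquad \hat\Delta_{ab}^2=(e_a-e_b)^{\mathsf T}\hat\Gamma^+(e_a-e_b).$$
With $X_c=(I-J)X$, let $H^\lambda=J+X_c(X_c^{\mathsf T}X_c+\lambda I)^{-1}X_c^{\mathsf T}$. Repeat $\lceil\log_2n\rceil+1$ times the simultaneous update
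$$\hat y_i\leftarrow\arg\min_a\sum_{j\ne i}H^\lambda_{ij}\,\hat\Delta^2_{a\hat y_j}.$$

*Output:* $\hat y$, or arbitrary labels if some step is undefined.

**Algorithm 2 (symmetric model).** Replace Steps 2 and 3 by $\hat y=\mathrm{sign}(s)$, where $w$ is the $m$-th left singular vector and $s$ solves
$$\max\ \langle w,s\rangle\quad\text{subject to}\quad s\in[-1,1]^n,\quad\mathrm{dist}(s,\mathrm{col}\,\hat X)\le\tau\sqrt n.\tag{3}$$

**Remark 1.** The space $\hat{\mathcal W}$ is the embedding that FASC clusters when it is run without sample splitting. Both algorithms run in polynomial time for fixed $K$. They need a rough value of the noise level, through $\lambda$, but they do not need $r$.

## 4 Theory

### 4.1 Main results

Let $\nu_a$ be the projection of $\mu_a$ onto $\mathrm{col}(B)^\perp$, and let $\Delta_{ab}=\|\nu_a-\nu_b\|$. Define
$$\Delta=\min_{a\ne b}\Delta_{ab},\qquad \mathsf{SNR}=\frac{\Delta^2}{\sigma^2},\qquad\kappa=\frac{\sigma_{\min}(B)^2}{\|\mathbb E[\mu_{y_i}\mu_{y_i}^{\mathsf T}]\|}.$$

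**Assumption 2 (Regularity).**

(a) The $k$ largest eigenvalues of $\mathbb E[\nu_{y_i}\nu_{y_i}^{\mathsf T}]$ lie in $[c_0\Delta^2,C_0\Delta^2]$.

(b) $\mathsf{SNR}\to\infty$, and $\lambda$ is deterministic with $n\sigma^2\ll\lambda\ll n\sigma\Delta$.

Part (a) says that the adjusted centroids form a nondegenerate simplex. It is automatic for $K=2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $r=o(n)$, and $\kappa\ge\kappa_0$ for a constant $\kappa_0>1$. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal M(\hat y,y)\le\exp\big(-(1-o(1))\,\mathsf{SNR}/8\big)+n^{-10}.$$
*In particular, all labels are recovered with probability tending to one if $\mathsf{SNR}\ge(8+\epsilon)\log n$ for a fixed $\epsilon>0$.*

**Remark 2.** The theorem holds along every sequence of models. Hence for each $\epsilon>0$ there is a $\delta>0$ such that $o(1)$ can be replaced by $\epsilon$ whenever $r/n$, $1/n$, $n\sigma^2/\lambda$ and $\lambda/(n\sigma\Delta)$ are all at most $\delta$. This covers linearly many factors and a large constant $\mathsf{SNR}$.

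The condition $\kappa_0>1$ cannot be relaxed.

**Proposition 2.** *For every $K$ and every $\mathsf{SNR}$, there are two models satisfying Assumptions 1 and 2(a), with $\kappa=1$, $r=k$ and loadings perpendicular to the centroids, such that every estimator has $\mathbb E\,\mathcal M\ge(1-1/K)/2-o(1)$ in one of them.*

### 4.2 Models with many pervasive factors

Consider the symmetric model with $\kappa\to\infty$. This includes pervasive loadings with bounded centroids. The first $r$ principal components then reveal $\mathcal F=\mathrm{col}(F)$, and the next reveals $y$ modulo $\mathcal F$, up to scale and a small error. The ambiguity that remains inside the cube is
$$\omega_y(\tau)=\max\big\{\|s-y\|_1/n:\ s\in[-1,1]^n,\ \mathrm{dist}(s-y,\mathcal F)\le\tau\sqrt n\big\}.$$
Call a sequence of matrices $F$ *stable* if $\mathbb E_y\,\omega_y(\tau_n)\to0$ whenever $\tau_n\to0$.

For comparison, suppose that the labels in a set $T$ were known. One could regress on the factors within $T$ and extrapolate to observation $i$. This inflates the noise variance by $1+\ell_i(T)$, where
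$$\ell_i(T)=\min\Big\{\|v\|^2:\ f_i=\sum_{j\in T\setminus\{i\}}v_jf_j\Big\}\in[0,\infty].$$
Let $I$ be uniform on $[n]$, and let $T_q$ contain each index independently with probability $q$. We say that *a labeled fraction $q$ suffices* if
$$\lim_{M\to\infty}\limsup_n\mathbb P\big(\ell_I(T_q)>M\big)=0.$$

**Theorem 3.** *Let $F\in\mathbb R^{n\times r}$ be any deterministic matrix of rank $r$, and let $y$ be uniform on $\{\pm1\}^n$.*

*(a) For all $M\ge0$ and $0<\tau\le1$,*
$$\mathbb E\,\omega_y(\tau)\le4\,\mathbb P\big(\ell_I(T_{1/2})>M\big)+24(1+M)\tau^{2/3}.$$
*Thus $F$ is stable if the labeled fraction $1/2$ suffices.*

*(b) If $F$ is stable, then every labeled fraction $q>1/2$ suffices. In particular, $\limsup r/n\le1/2$.*

**Theorem 4.** *Consider the symmetric model under Assumptions 1 and 2, with $\kappa\to\infty$.*

*(a) In place of Assumption 1(b), let $F$ be deterministic with $\sigma_{\min}(F)\ge c_0\sqrt n$, and suppose that the labeled fraction $1/2$ suffices. Then the solution of (3) has $o(n)$ wrong signs w.h.p., up to a global flip.*

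*(b) Suppose that $F$ has i.i.d. entries and $r/n\to\alpha<1/2$. Then Algorithm 2 satisfies*
$$\mathbb E\,\mathcal M(\hat y,y)\le\exp\big(-(1-\alpha-o(1))\,\mathsf{SNR}/8\big)+n^{-10}.$$

The next bound shows that neither the constant $1/8$ nor the factor $1-\alpha$ can be improved.

**Proposition 5.** *Take the symmetric model with $n\geq2$, $d>r$ and $N(0,\sigma^2I_d)$ noise. For every fixed $F$ of rank $r$ and all $\kappa_0,\mathsf s>0$,*
$$\inf_{\hat y}\ \sup_{(\mu,B):\ \kappa\ge\kappa_0,\ \mathsf{SNR}\ge\mathsf s}\mathbb E\,\mathcal M(\hat y,y)\ \ge\ \tfrac14\,\Phi\Big(-\tfrac12\sqrt{(1-r/n)\,\mathsf s}\Big).$$

### 4.3 Implications for weak and disproportionate loadings

Let $\vartheta$ be the largest cosine between $\mathrm{col}(B)$ and the span of the centroids. For weak factors, Tang et al. assume $\vartheta\le\sigma\vee(\log n)^{-1/2}$. For loadings with singular values of different orders, they assume $\vartheta\le\sigma/\sqrt d$ and $n\gtrsim d^3\log^3n$.

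**Corollary 6.** *Theorem 1 remains true if Assumption 2(a) is replaced by the following: $\mathbb E[\mu_{y_i}\mu_{y_i}^{\mathsf T}]$ has $k$ nonzero eigenvalues of the same order, and $\vartheta$ is bounded away from one.*

Indeed, projection onto $\mathrm{col}(B)^\perp$ multiplies each of these eigenvalues by a number in $[1-\vartheta^2,1]$, so Assumption 2(a) follows. Both kinds of loadings are therefore covered with $n\gtrsim d$.

## 5 Proof sketch

Let $z_i\in\mathbb R^k$ list the values at $y_i$ of an orthonormal basis of the centered functions of the label. Then $z_i$ is bounded and isotropic, and $\mu_{y_i}=Dz_i$ for a $d\times k$ matrix $D$. Put $A=[D,B]$, and note that $\kappa=\sigma_{\min}(B)^2/\|D\|^2$.

**First phase (the convex program).** The FASC embedding mixes labels with factors, but it gives more weight to the labels. The following lemma is close to the $\tan2\theta$ theorem of Davis and Kahan (1970).

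**Lemma 7.** *If $\kappa>1$, then every vector $(u,b)\in\mathbb R^k\times\mathbb R^r$ in the span of the bottom $k$ eigenvectors of $A^{\mathsf T}A$ satisfies $\|b\|\le\kappa^{-1/2}\|u\|$.*

Inside a box, the label part and the factor part share a budget on the *sum of their standard deviations*.

**Lemma 8.** *If $U,V$ are independent, $U+V\in[0,1]$ almost surely, and $\mathbb E[U+V]=t$, then $\mathrm{sd}(U)+\mathrm{sd}(V)\le\sqrt{t(1-t)}$.*

A linear objective that favors the labels, however slightly, spends the whole budget on them. This explains the threshold $\kappa=1$.

When $r$ is proportional to $n$, we use an exact identity instead. Let $O_y=\{u:y_iu_i\ge0\text{ for all }i\}$. A *cell* is a product of $n$ sets from $\{\mathbb R,\{0\},[0,\infty),(-\infty,0]\}$.

**Lemma 9.** *Let $\mathcal C\ni0$ be convex, and let the convex function $\Psi$ attain its minimum on the intersection of $\mathcal C$ with each cell. Let $\rho$ be a function that is constant on each of these sets of minimizers. Then its value at the minimizers over $\mathcal C\cap O_y$, for uniform $y$, has the same law as its value at the minimizers over $\mathcal C\cap\mathbb R^S$, for a uniform subset $S\subset[n]$.*

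**Second phase (refinement).** Let $Z$ have rows $z_i$, let $G=[\mathbf 1,Z,F]$ have rows $g_i$, and let $H$ be the projection onto $\mathcal V=\mathrm{col}(G)$. The subscript $-i$ deletes row $i$.

**Lemma 10.** *Suppose Assumptions 1 and 2 hold, $\kappa\ge1$ and $\alpha\in[0,1)$. Suppose that for every sequence $\epsilon_n\to0$, w.h.p.,*
$$\min_i\sigma_{\min}(G_{-i})\ge c\sqrt n,\qquad\max_{|S|\le\epsilon_nn}\|H_{SS}-\alpha I\|=o(1).\tag{4}$$
*If Step 4 starts from labels with $o(n)$ errors w.h.p., then its output satisfies the bound of Theorem 4(b).*

## 6 Conclusion

An ordering of variances is enough to separate factors from clusters in polynomial time, and the critical ratio is one. With strong factors and two balanced clusters, the box constraint does the work of labeling half of the sample. Our results do not cover affinely dependent centroids or $d\gg n$. The barrier at $r=n/2$ is proved for the box relaxation, and we do not claim it for all efficient algorithms.

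## References

- Bahmani, S. and Romberg, J. (2017). Phase retrieval meets statistical learning theory: a flexible convex relaxation. *AISTATS*.
- Bhatia, R. and Davis, C. (2000). A better bound on the variance. *Amer. Math. Monthly* 107.
- Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- Cruces, S. (2010). Bounded component analysis of linear mixtures. *IEEE Trans. Signal Process.* 58.
- Davis, C. and Kahan, W. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
- Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
- Dudeja, R., Sen, S. and Lu, Y. M. (2024). Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory* 70.
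- Goldstein, T. and Studer, C. (2018). PhaseMax: convex phase retrieval via basis pursuit. *IEEE Trans. Inform. Theory* 64.
- Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures. arXiv:2502.02580.
- Lawrence, J. (1983). Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.* 104.
- Liu, Y., Yu, L., Zhao, P. and Zhou, W. (2026). High-dimensional factor and clustering analysis via projected and truncated sample covariance matrix. arXiv:2612.07692.
- Löffler, M., Zhang, A. Y. and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.* 49.
- Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
- Mangasarian, O. and Recht, B. (2011). Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.* 214.
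- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.
- Stewart, G. W. and Sun, J. (1990). *Matrix Perturbation Theory*. Academic Press.
- Stickney, A. and Watson, L. (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.* 3.
- Tang, S., Jana, S. and Fan, J. (2024). Factor adjusted spectral clustering for mixture models. arXiv:2408.12564.
- Thrampoulidis, C., Xu, W. and Hassibi, B. (2018). Symbol error rate performance of box-relaxation decoders in massive MIMO. *IEEE Trans. Signal Process.* 66.
- Vaaler, J. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* 83.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
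- Wendel, J. (1962). A problem in geometric probability. *Math. Scand.* 11.

---

# Supplementary material

Except in Appendix E, we rescale so that $\Delta=1$. Then $\sigma\to0$ and $n\sigma^2\ll\lambda\ll n\sigma$. We use the following standard facts (Vershynin, 2018; Stewart and Sun, 1990).

- An $N\times N'$ matrix with independent rows in $\mathsf{SG}(\sigma^2)$ has norm at most $C\sigma(\sqrt N+\sqrt{N'}+x)$ with probability $1-2e^{-x^2}$. In particular, $\|E\|\le C\sigma\sqrt n$ w.h.p.
- The sample second moment matrix of $n$ i.i.d. isotropic sub-Gaussian vectors of dimension $o(n)$ is $I+o(1)$ w.h.p.
- (Wedin) A perturbation moves a leading singular projection by at most $C$ times the ratio of its norm to the singular value gap. Matrices of equal rank satisfy $\|A_1^+-A_2^+\|\le3\|A_1^+\|\|A_2^+\|\|A_1-A_2\|$.

Let $D_\perp$ be the projection of $D$ onto $\mathrm{col}(B)^\perp$. Its singular values lie in $[c,C]$. For $\kappa\ge1$,
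$$\|Du+Bb\|\ge\max\big\{c\|u\|,\ \sigma_{\min}(B)(\|b\|-\|u\|)\big\},$$
so $\sigma_{\min}(A)\ge c$.

Write $X=X_0+E$ with $X_0=[Z,F]A^{\mathsf T}$. Whenever $\sigma_{\min}[Z,F]\ge c\sqrt n$, we have $\sigma_{r+k}(X_0)\ge c\sqrt n\gg\sqrt\lambda\gg\|E\|$. Hence
$$m=r+k,\qquad\tau=o(1),\qquad\|\hat X-X_0\|\le2\|E\|,\qquad\|P_{\mathrm{col}\hat X}-P_{\mathrm{col}X_0}\|\le\frac{2\|E\|}{\sigma_m(X_0)}\le\tau.\tag{5}$$

## A Proof details of Theorem 1

W.h.p. we have $G^{\mathsf T}G/n=I+o(1)$, so (5) holds and the projections onto $\hat{\mathcal V}$ and $\mathcal V$ differ by $o(1)$. There are $e^{o(n)}$ sets of size at most $\epsilon_nn$, so a union bound gives $\max_S\|G_S\|=o(\sqrt n)$ over them. This proves (4) with $\alpha=0$. By Lemma 10, it remains to show that Step 3 makes $o(n)$ errors.

**The objective.** For a unit vector $w\in\hat{\mathcal W}$, put $u_w=Z^{\mathsf T}w/\sqrt n$ and $b_w=F^{\mathsf T}w/\sqrt n$. We claim that, uniformly in $w$,
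$$\|u_w\|^2+\|b_w\|^2=1+o(1),\qquad\|b_w\|\le\kappa_0^{-1/2}\|u_w\|+o(1),\qquad\mathbf 1^{\mathsf T}w=o(\sqrt n).\tag{6}$$

Write $Z=Z'+F\Xi$ with $F^{\mathsf T}Z'=0$, so that $\|\Xi\|=o(1)$. The matrices $R_1=(Z'^{\mathsf T}Z'/n)^{1/2}$ and $R_2=(F^{\mathsf T}F/n)^{1/2}$ are $I+o(1)$, and
$$X_0=[Z'R_1^{-1},\,FR_2^{-1}]\,[\bar D,\bar B]^{\mathsf T},\qquad\bar D=DR_1,\quad\bar B=(B+D\Xi^{\mathsf T})R_2.$$
The first factor has orthogonal columns of length $\sqrt n$ and is within $o(\sqrt n)$ of $[Z,F]$. The pair $(\bar D,\bar B)$ has variance ratio at least $\kappa_0-o(1)$. Lemma 7 therefore gives (6) on the span of the left singular vectors $r+1,\dots,r+k$ of $X_0$.

Finally,
$$\sigma_r(X_0)-\sigma_{r+1}(X_0)\ge\sqrt n\big(\sigma_{\min}(\bar B)-\|\bar D\|\big)\ge c\sqrt n.$$
Wedin's bound and (5) transfer (6) to $\hat{\mathcal W}$.

**The feasible set.** Let $s\in[0,1]^n$ have average $\bar s$ and lie within $o(\sqrt n)$ of $\mathcal V$. Write $Hs=t\mathbf 1+Zu+Fb$. Then $\|(t,u,b)\|\le2$ and $t=\bar s+o(1)$. We claim that, uniformly over such $s$,
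$$\|u\|+\|b\|\le\sqrt{\bar s(1-\bar s)}+o(1).\tag{7}$$

Let $\psi(x)=\min\{1,\mathrm{dist}(x,[0,1])\}$. Both $n^{-1}\sum_i\psi(g_i^{\mathsf T}\theta)$ and its expectation are $2$-Lipschitz in $\theta$. The ball $\|\theta\|\le2$ has an $\epsilon$-net of size $(C/\epsilon)^{r+K}$. Hoeffding's inequality, with $\epsilon\to0$ slowly, shows that the two functions differ by $o(1)$ on this ball w.h.p.

At $\theta=(t,u,b)$ the empirical average is $o(1)$. Thus $\mathbb E\psi(U+V)=o(1)$, where $U=t+u^{\mathsf T}z$ and $V=b^{\mathsf T}f$ are formed from a fresh observation. These variables are independent and uniformly sub-Gaussian, with standard deviations $\|u\|$ and $\|b\|$. If (7) failed along a subsequence, their laws and first two moments would converge along a further subsequence. The limits would contradict Lemma 8.

**Every cluster is recorded.** The indicator of cluster $a$ is $p_a\mathbf 1+Zu_a$, where $\|u_a\|^2=p_a(1-p_a)$. By (5), it is feasible in (2) when $j$ is the size of that cluster.

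By (6), the map $w\mapsto u_w$ is a bijection onto $\mathbb R^k$, with singular values at least $\sqrt{\kappa_0/(1+\kappa_0)}-o(1)$. So some net point has $u_w=\gamma u_a/\|u_a\|+o(1)$ with $\gamma\ge1/2$. Let $s$ be the corresponding maximizer, with coefficients $(t,u,b)$. Comparing it with the indicator and using (6) and (7) gives
$$\|u_a\|-o(1)\le\frac{\langle u_a,u\rangle}{\|u_a\|}+\kappa_0^{-1/2}\|b\|\le\|u_a\|-(1-\kappa_0^{-1/2})\|b\|+o(1).$$
Hence $b=o(1)$. The first inequality and (7) then give $u=u_a+o(1)$. The recorded set thus differs from cluster $a$ in $o(n)$ places.

**The selected partition is correct.** By (6), the squared distance to $\hat{\mathcal W}$ is at most $1/(1+\kappa_0)+o(1)$ for unit vectors in $\mathrm{col}(Z)$. For unit vectors in $\mathrm{col}(F)$ it is at least $\kappa_0/(1+\kappa_0)-o(1)$. These numbers lie on opposite sides of $1/2$.

The sets just found therefore give an admissible partition with criterion $o(1)$. So every class $S$ of the selected partition has $\mathrm{dist}(\chi_S,\mathcal V)=o(1)$. Since $\mathbf 1\in\mathcal V$, condition (4) with $\alpha=0$ forces $|S|/n$ to stay away from zero.

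For $s=\mathbf 1_S$, computing the variance gives $\|u\|^2+\|b\|^2=\bar s(1-\bar s)+o(1)$. Together with (7), this yields $\|u\|\|b\|=o(1)$. Admissibility keeps $\|u\|$ away from zero, so $b=o(1)$. Each class is thus a nonempty union of clusters, up to $o(n)$ indices. There are $K$ disjoint classes, so each is a single cluster. ∎

## B Proof of Theorem 3

Let $P$ be the projection onto $\mathcal F^\perp$, and let $Q^S$ be the projection onto $(\mathcal F+\mathbb R^S)^\perp$. For $i\notin S$,
$$Q^S_{ii}=\min_b\Big\{(1-f_i^{\mathsf T}b)^2+\sum_{j\notin S,\,j\ne i}(f_j^{\mathsf T}b)^2\Big\}=\frac1{1+\ell_i(S^c)}.\tag{8}$$

**(a)** For $\eta\in\mathbb R^n$, let $\hat u$ minimize $\|P(\eta-u)\|$ over $O_y$, and put $\rho=P(\eta-\hat u)$. Minimizers over cells exist because linear images of polyhedra are closed, and the residual is unique. Optimality gives
$$\rho\in\mathcal F^\perp,\qquad\|\rho\|\le\|\eta\|,\qquad y_i\rho_i\le0\quad\text{for all }i.\tag{9}$$
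By Lemma 9, for each fixed $\eta$ the vector $\rho$ has the law of $Q^S\eta$ with $S$ uniform.

Now let the $\eta_i$ be i.i.d. and independent of $y$ and $S$, equal to $\pm1$ with probability $\delta/2$ each and to $0$ otherwise. Our certificate is $\bar\rho=\mathbb E_\eta\,\rho$. By (9), it lies in $\mathcal F^\perp$ and has norm at most $\sqrt{\delta n}$. We show that most of its coordinates are not small.

Put $\gamma=1/(1+M)$ and $\pi_i=\mathbb P(\ell_i(T_{1/2})>M)$. Fix a sign $\epsilon$ and condition on $\eta_i=\epsilon$. Given $S$, the variable $\epsilon(Q^S\eta)_i$ has mean $Q^S_{ii}$ and variance at most $\delta Q^S_{ii}$. The event $i\notin S$ has probability $1/2$ and is independent of $\ell_i(S^c)$. So (8) and Chebyshev's inequality give
$$\mathbb P(\epsilon\rho_i\ge\gamma/2\mid\eta_i=\epsilon)\ge\tfrac12(1-\pi_i-4\delta/\gamma).$$
By (9), this event requires $y_i=-\epsilon$, which itself has probability exactly $1/2$. Therefore
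$$\mathbb P(|\rho_i|<\gamma/2\mid\eta_i=-y_i)\le\pi_i+4\delta/\gamma.$$

Call $i$ *bad* for $y$ if $\mathbb P_\eta(|\rho_i|<\gamma/2\mid\eta_i=-y_i)>1/2$. By Markov's inequality, this has probability at most $2\pi_i+8\delta/\gamma$. If $i$ is not bad, then $|\bar\rho_i|\ge\delta\gamma/8$, because (9) prevents cancellation in the average.

Let $s$ be feasible in the definition of $\omega_y(\tau)$, and put $u=y-s$. Then $u\in O_y$ and $\|u\|_\infty\le2$, and
$$\sum_i|\bar\rho_i||u_i|=-\langle\bar\rho,Pu\rangle\le\sqrt\delta\,\tau n.$$
Summing separately over the bad indices and the others gives
$$\mathbb E\,\omega_y(\tau)\le\frac4n\sum_i\pi_i+\frac{16\delta}\gamma+\frac{8\tau}{\gamma\sqrt\delta}.$$
The choice $\delta=\tau^{2/3}$ proves (a).

**(b)** Suppose that some $q>1/2$ does not suffice. Along a subsequence, $\mathbb P(\ell_I(T_q)>M_n)\ge\epsilon>0$ with $M_n\to\infty$.

Let $S_0=T_q^c$. Add each element of $T_q$ to $S_0$ independently with probability $1-1/(2q)$. The result is a uniform subset $S$. Let $\mathcal J$ consist of the added indices with $\ell_i(T_q)>M_n$. Then $\mathbb E|\mathcal J|\ge(q-1/2)\epsilon n$.

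By (8), the matrix $Q^{S_0}_{\mathcal J\mathcal J}$ has trace at most $|\mathcal J|/M_n$. Put $\tau_n=\sqrt{2/M_n}$. On a subspace of $\mathbb R^{\mathcal J}$ of dimension at least $|\mathcal J|/2$, we then have $\|Q^{S_0}x\|\le\tau_n\|x\|$.

For each such $x$, choose $x'\in\mathbb R^{S_0}$, linearly in $x$, with $\mathrm{dist}(x+x',\mathcal F)=\|Q^{S_0}x\|$. The vectors $x+x'$ form a subspace $\mathcal N\subset\mathbb R^S$ of the same dimension. Since $\|x\|\le\|x+x'\|$,
$$\mathcal N\cap[-1,1]^n\subset\mathcal C:=\{u\in[-1,1]^n:\mathrm{dist}(u,\mathcal F)\le\tau_n\sqrt n\}.$$

Vaaler (1979) proved that every central $j$-dimensional section of $[-1,1]^n$ has volume at least $2^j$. Urysohn's inequality says that balls minimize mean width at a given volume, so such a section has Gaussian width at least $cj$. Let $\xi\sim N(0,I_n)$, and apply Lemma 9 to the optimal value of $-\langle\xi,u\rangle$:
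$$\mathbb E\max_{\mathcal C\cap O_y}\langle\xi,u\rangle=\mathbb E\max_{\mathcal C\cap\mathbb R^S}\langle\xi,u\rangle\ge c(q-1/2)\epsilon n.$$
For $u\in\mathcal C\cap O_y$, the point $y-u$ lies in the cube, so $\|u\|^2\le\|u\|_1\le n\omega_y(\tau_n)$. The left side is thus at most $n\sqrt{\mathbb E\,\omega_y(\tau_n)}$, and $F$ is not stable.

Finally, $r\le|T_q|+\#\{i:\ell_i(T_q)=\infty\}$. Taking expectations shows that $r\le(q+o(1))n$ whenever $q$ suffices. ∎

## C Proof of Theorem 4

**(a)** We first show that $\omega_y(\tau_n)=o(1)$ w.h.p. whenever $\tau_n\to0$. By monotonicity we may assume $\tau_n\ge n^{-1/8}$.

At least half of the sign vectors $y'$ satisfy $\omega_{y'}(3\tau_n)\le2\mathbb E\,\omega_y(3\tau_n)$, and this bound is $o(1)$ by Theorem 3. By concentration on the cube, $y$ is within Hamming distance $\tau_n^2n$ of such a $y'$ with probability $1-2e^{-c\tau_n^4n}$. Setting $y-s$ to zero on the differing coordinates gives
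$$\omega_y(\tau_n)\le\omega_{y'}(3\tau_n)+2\tau_n^2=o(1).$$

Since $r\le(1/2+o(1))n$, the Hanson–Wright inequality gives $\|Py\|^2\ge n/3$ w.h.p. Hence $\sigma_{\min}[y,F]\ge c\sqrt n$, and (5) holds. Also,
$$\|X-FB^{\mathsf T}\|\le C\sqrt n\|\mu\|=o\big(\sigma_r(FB^{\mathsf T})\big).$$
The leading rank-$r$ left singular projection of $X$ is therefore $I-P+o(1)$. Subtracting it from the projection in (5) gives $w=Py/\|Py\|+o(1)$, up to sign.

The vector $y$ is feasible in (3). The maximizer $s$ lies within $o(\sqrt n)$ of $ty+\mathcal F$ for some $t$, and comparing objectives gives $t\ge1-o(1)$. So $s'=s/\max(t,1)$ lies in the cube and satisfies $\mathrm{dist}(s'-y,\mathcal F)=o(\sqrt n)$. The number of wrong signs is at most $\|s'-y\|_1=o(n)$.

**(b)** We use the following result of Rudelson and Vershynin (2009). An $N\times r$ matrix with i.i.d. centered, unit-variance, sub-Gaussian entries and $r\le(1-\epsilon)N$ has smallest singular value at least $c\sqrt N$ with probability $1-2e^{-cN}$. Here $c$ depends on $\epsilon$ and the sub-Gaussian constant.

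Since $\alpha<1/2$, this applies to the rows in $T_{1/2}\setminus\{I\}$. Together with $\|F\|\le C\sqrt n$, it gives $\ell_I(T_{1/2})\le C$ except with exponentially small probability. By Markov's inequality, the same is true conditionally on $F$, for all $F$ outside an exponentially unlikely set. Part (a) now shows that (3) makes $o(n)$ errors w.h.p. By Lemma 10, it remains to verify (4).

Fix $S$ with $|S|\le\epsilon_nn$. Pair the observations outside $S$ within clusters, and take their differences divided by $\sqrt2$. This operation is a contraction that annihilates $\mathbf 1$ and $y$. It maps $F$ to a matrix with $(1/2-o(1))n$ rows and i.i.d. standardized entries. Hence, except with probability $Ce^{-cn}$, all $(t,u,b)$ satisfy
$$\|G_{S^c}(t,u,b)\|\ge\sqrt n\max\{c\|b\|,\ c\|(t,u)\|-C\|b\|\}.$$
So $R=(G_{S^c}^{\mathsf T}G_{S^c})^{-1}$ has norm at most $C/n$. Singletons $S$ give the first part of (4).

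For the second part, Woodbury's identity gives $(I-H_{SS})^{-1}=I+G_SRG_S^{\mathsf T}$. For a unit vector $x$, the first two coordinates of $G_S^{\mathsf T}x$ are $o(\sqrt n)$. The other coordinates are independent, standardized, sub-Gaussian and independent of $R$.

By Hanson–Wright, $x^{\mathsf T}G_SRG_S^{\mathsf T}x$ lies within $\epsilon+o(1)$ of a number not depending on $x$, except with probability $Ce^{-c\epsilon^2n}$. Take a union bound over the $e^{o(n)}$ sets $S$ and over $1/4$-nets of their spheres, letting $\epsilon\to0$ slowly. Each $H_{SS}$ is then within $o(1)$ of a scalar matrix.

Sets of size two show that all diagonal entries of $H$ agree up to $o(1)$. Their sum is $r+2$, so every such scalar is $\alpha+o(1)$. ∎

## D Technical results

### D.1 Proof of Lemma 7

The bottom $k$ eigenvalues of $A^{\mathsf T}A$ are at most $\|D\|^2$. Their eigenspace therefore contains no nonzero vector $(0,b)$, and it is a graph $\{(u,Lu)\}$.

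Take unit vectors with $Lu=\theta b$ and $L^{\mathsf T}b=\theta u$, where $\theta=\|L\|$. Then $(u,\theta b)$ lies in the eigenspace, and $(-\theta u,b)$ lies in its orthogonal complement. Hence $(1,\theta)$ is an eigenvector of the $2\times2$ Gram matrix of $Du$ and $Bb$, with an eigenvalue $\ell\in[0,\|D\|^2]$. The two eigenvector equations give
$$\theta^2=\frac{\|Du\|^2-\ell}{\|Bb\|^2-\ell}\le\frac{\|Du\|^2}{\|Bb\|^2}\le\frac1\kappa.\qquad∎$$

### D.2 Proof of Lemma 8

Let $a_1=\mathbb EU-\operatorname{ess\,inf}U$ and $b_1=\operatorname{ess\,sup}U-\mathbb EU$, and define $a_2,b_2$ likewise for $V$. Independence gives $a_1+a_2\le t$ and $b_1+b_2\le1-t$. The inequality of Bhatia and Davis (2000) gives $\mathrm{Var}\,U\le a_1b_1$ and $\mathrm{Var}\,V\le a_2b_2$. By Cauchy–Schwarz, $\sqrt{a_1b_1}+\sqrt{a_2b_2}\le\sqrt{t(1-t)}$. ∎

### D.3 Proof of Lemma 9

Fix the constraints on all coordinates except $i$. Let $\rho_+,\rho_-,\rho_*,\rho_0$ be the values obtained when $u_i$ is nonnegative, nonpositive, free and zero, respectively.

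Let $u^*$ solve the free problem, and suppose by symmetry that $u_i^*\ge0$. Then $\rho_+=\rho_*$. Let $u^-$ solve the nonpositive problem. The segment from $u^-$ to $u^*$ contains a point with $u_i=0$, and by convexity its objective is at most $\Psi(u^-)$. This point solves both the nonpositive problem and the zero problem, so $\rho_-=\rho_0$.

A fair choice of sign at coordinate $i$ can thus be replaced by a fair choice between free and zero, without changing the law. Doing this for each coordinate in turn proves the lemma. ∎

### D.4 Proof of Lemma 10

Work on the event $\mathcal E$ where (4), (5) and the bound on $\|E\|$ hold, the cluster proportions are $p+o(1)$, and the initial labels have $o(n)$ errors after relabeling.

**The distances.** The true membership matrix satisfies $Y-\mathbf 1p^{\mathsf T}=ZR$, where $R^{\mathsf T}R=\mathrm{diag}(p)-pp^{\mathsf T}$. Also, $X_0^+ZR=D_\perp(D_\perp^{\mathsf T}D_\perp)^{-1}R$. Wedin's bound gives $\|\hat X^+-X_0^+\|=o(n^{-1/2})$, so
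$$\hat\Gamma=\Gamma+o(1),\qquad\Gamma=R^{\mathsf T}(D_\perp^{\mathsf T}D_\perp)^{-1}R.$$
Both matrices annihilate $\mathbf 1$, and the other eigenvalues of $\Gamma$ lie in $[c,C]$. Since $R\Gamma^+R^{\mathsf T}=D_\perp^{\mathsf T}D_\perp$, we obtain $\hat\Delta_{ab}^2=\Delta_{ab}^2+o(1)$.

**The hat matrix.** Every $x\in\mathcal V$ has the form $\beta_0\mathbf 1+X_0\beta$ with $\|\beta\|\le C\|x\|/\sqrt n$. The quantity $x^{\mathsf T}(I-H^\lambda)x$ is the minimum of the ridge objective, so
$$x^{\mathsf T}(I-H^\lambda)x\le\|E\beta\|^2+\lambda\|\beta\|^2\le C(\lambda/n)\|x\|^2=o(\sigma)\|x\|^2.\tag{10}$$
For $x\perp\mathcal V$, we have $x^{\mathsf T}H^\lambda x\le\|E^{\mathsf T}x\|^2/\lambda=o(\|x\|^2)$. As $0\preceq H^\lambda\preceq I$, it follows that $\|H^\lambda-H\|=o(1)$.

Put $W_{ij}=H^\lambda_{ij}/(1-H^\lambda_{ii})$ for $j\ne i$, and $W_{ii}=0$. Then
$$W\mathbf 1=\mathbf 1,\qquad\Big\|W-\frac{H-\alpha I}{1-\alpha}\Big\|=o(1).\tag{11}$$
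By the leave-one-out identity for ridge regression, $(Wt)_i$ is the prediction at $x_i$ from the fit of a response $t$ on the other observations.

**The error with true labels.** Let $\xi_i=\sum_jW_{ij}\nu_{y_j}-\nu_{y_i}$, and fix a unit vector $\beta\in\mathrm{col}(D_\perp)$. Then $\langle\beta,\xi_i\rangle$ is the leave-one-out prediction error for the response $t=X_0\beta$.

Until (12), all matrices omit row $i$. Let $(\hat\beta_0,\hat\beta)$ be the ridge fit. We can write $\beta=X_0^{\mathsf T}v$ with $v\perp\mathbf 1$ and $\|v\|\le C/\sqrt n$. Then
$$\hat\beta-\beta=-(X_c^{\mathsf T}X_c+\lambda I)^{-1}\big(\lambda X_c^{\mathsf T}v-\lambda E^{\mathsf T}v+X_c^{\mathsf T}E\beta\big).$$
This has norm at most $(\sqrt\lambda+\|E\|)\|v\|+\|E\|/\sqrt\lambda=o(1)$.

Put $\theta=(\hat\beta_0,A^{\mathsf T}(\hat\beta-\beta))$. Then $G\theta=(H^\lambda-I)t-E\hat\beta$. Inequality (10) also holds for the reduced sample, and it gives $\|H(I-H^\lambda)t\|=o(\sigma\sqrt n)$. Hence $\theta=-G^+E\beta+\theta'$ with $\|\theta'\|=o(\sigma)$. Restoring the subscripts,
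$$\langle\beta,\xi_i\rangle=\big[\beta^{\mathsf T}\varepsilon_i-g_i^{\mathsf T}G_{-i}^+E_{-i}\beta\big]+\big[g_i^{\mathsf T}\theta'+(\hat\beta-\beta)^{\mathsf T}\varepsilon_i\big].\tag{12}$$

Given $G$, the first bracket is sub-Gaussian with variance proxy
$$\sigma^2\big(1+g_i^{\mathsf T}(G_{-i}^{\mathsf T}G_{-i})^{-1}g_i\big)=\frac{\sigma^2}{1-H_{ii}}.$$
The bounds on $\theta'$ and $\hat\beta-\beta$ used only $\sigma_{\min}(G_{-i})$ and $\|E_{-i}\|$. So, conditionally on other observations for which these are in range, the second bracket has sub-Gaussian norm $o(\sigma)$.

Fix $\eta\in(0,1/2)$. Call $i$ *exceptional* if $|\langle\xi_i,\nu_a-\nu_b\rangle|\ge(1-\eta)\Delta_{ab}^2/2$ for some $a\ne b$, and let $N$ count these indices. By (12) and (4),
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le Cn\exp\Big(-(1-\alpha-o(1))\frac{(1-2\eta)^2}{8\sigma^2}\Big).\tag{13}$$
Moreover, $N=o(n)$ on $\mathcal E$, because (11) and $HY=Y$ give $\|(W-I)Y\|=o(\sqrt n)$.

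**The iteration.** If $y_i=a$ and $b\neq a$, then
$$\sum_jW_{ij}\big(\Delta^2_{by_j}-\Delta^2_{ay_j}\big)=\Delta_{ab}^2+2\langle\xi_i,\nu_a-\nu_b\rangle.$$
For a nonexceptional $i$, this margin is at least $\eta$. For such an $i$, the vector $\xi_i$ is bounded, and hence so is row $i$ of $WY$. Replacing the distances by their estimates therefore changes the margin by $o(1)$. Thus $i$ can be mislabeled in the next round only if row $i$ of $W(\hat Y-Y)$ has norm at least $c\eta$, where $\hat Y$ encodes the current labels.

Let $S$ be the current error set, with $|S|=o(n)$. Let $S'$ be the set of nonexceptional errors in the next round. Then
$$c^2\eta^2|S'|\le2\|W_{S'S}\|^2|S|.$$
Since $\|W\|\le C$, we first get $|S'|=o(n)$. Applying (4) to $S\cup S'$ and using (11) then gives $\|W_{S'S}\|=o(1)$, so $|S'|\le|S|/2$.

The error counts thus satisfy $n_{t+1}\le N+n_t/2$. They never exceed $\max(n_0,2N)=o(n)$, so the argument applies uniformly in every round, and the final count is at most $2N$. Now use (13) and let $\eta\to0$. ∎

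## E Proofs of the lower bounds

### E.1 Proof of Proposition 2

Let $y,y'$ be independent uniform labelings, with standardized codes $z_i,z_i'$. Set $x_i=(z_i,z_i')+\varepsilon_i\in\mathbb R^{2k}$, with spherical Gaussian noise of the required variance.

This is model (1) with labels $y$ and factors $z'$. It is also model (1) with labels $y'$ and factors $z$. Both have $\kappa=1$ and perpendicular loadings. By the triangle inequality, the two risks of any estimator sum to at least $\mathbb E\,\mathcal M(y,y')=1-1/K-o(1)$. ∎

### E.2 Proof of Proposition 5

Fix $\mathsf s'>\mathsf s$ and a vector $\mu$ with $4\|\mu\|^2=\mathsf s'\sigma^2$. Let $U$ have $r$ orthonormal columns perpendicular to $\mu$. Draw
$$B=\Lambda U+\mu a^{\mathsf T},\qquad a\sim N(0,vI_r).$$
For fixed $v$, the prior probability that $\kappa\ge\kappa_0$ and $\mathsf{SNR}\ge\mathsf s$ tends to one as $\Lambda\to\infty$.

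The only part of $X$ that carries information about $y$ is $X\mu/\|\mu\|^2$. Given $y$, it has law $N(y,\Sigma)$ with $\Sigma=vFF^{\mathsf T}+(4/\mathsf s')I$. So even when all other labels are known, every guess of $y_i$ errs with probability at least $\Phi(-\sqrt{(\Sigma^{-1})_{ii}})$. This bound does not depend on $\Lambda$.

Counting disagreeing pairs gives
$$\mathcal M(\hat y,y)\ge\frac1{2n^2}\sum_{i\ne j}\mathbf 1\{\hat y_i\hat y_jy_j\ne y_i\}.$$
The Bayes risk is therefore at least $\frac1{4n}\sum_i\Phi(-\sqrt{(\Sigma^{-1})_{ii}})$.

Let $\Lambda\to\infty$, then $v\to\infty$, then $\mathsf s'\downarrow\mathsf s$. In this limit $\Sigma^{-1}\to\mathsf sP/4$, where $P$ is the projection onto $\mathcal F^\perp$. The function $x\mapsto\Phi(-\sqrt x)$ is convex and $\mathrm{tr}\,P=n-r$, so Jensen's inequality completes the proof. ∎
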